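# GRAM–SCHMIDT ADMITS NO MODIFIED LOSS BEYOND TWO COLUMNS, EXCEPT ON FOUR STIEFEL MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonality constraints are often maintained by following each gradient step with a thin QR factorization. Recent work gave one objective on $\mathrm{St}(2,4)$ and one on $\mathrm{St}(3,6)$ for which this update has no modified loss at first order in the step size. We settle the question for every smooth objective and every size. On $\mathrm{St}(p,n)$, the square case included, a modified loss exists if and only if the columns of the Riemannian gradient are pairwise orthogonal at every point. For $p\ge3$ this condition forces the objective to be locally constant, with exactly four exceptions: $\mathrm{St}(3,7)$, $\mathrm{St}(4,8)$, $O(4)$ and $O(8)$. Each exception is realized by an objective built from quaternions or octonions. Whenever $p\ge2$ and $n\ge3$, a modified loss also fails to exist on every neighbourhood of every strict local minimizer. The proofs combine a Lagrange-multiplier argument, the method of characteristics and a Maslov class of degree five.

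## 1 INTRODUCTION

Weight matrices with orthonormal columns are commonly trained by the iteration

$$X_{k+1}=\Phi_\eta(X_k),\qquad \Phi_\eta(X)=\mathrm{qf}\big(X-\eta\operatorname{grad}f(X)\big),\tag{1}$$

where $\mathrm{qf}$ is Gram–Schmidt orthonormalization. Backward error analysis asks whether such an iteration follows the gradient flow of a corrected objective. Euclidean gradient descent does, with corrected objective $f+\frac\eta4\|\operatorname{grad}f\|^2$ (Barrett & Dherin, 2021). The same holds for descent along geodesics (Halmos & Hanin, 2025).

Anonymous (2026) showed that (1) can behave differently. That paper computes the second-order tangential defect of QR. Its main result, Theorem 4, exhibits two quadratic objectives, on $\mathrm{St}(2,4)$ and $\mathrm{St}(3,6)$, whose defect is not a gradient field. Its circulation corollary for $p\le n-2$ rests on these two witnesses, and it makes no non-closedness claim for $p=n-1$ or $p=n$. Examples cannot tell us whether the objective we want to train is affected. We show that, for almost all matrix shapes, every nonconstant objective is.

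**Contributions.**

1. **An Exact Criterion.** For all $2\le p\le n$, the QR defect is a gradient field only if it vanishes identically (Theorem 2).
2. **Failure Near Every Strict Extremum.** For $p\ge2$ and $n\ge3$, no modified loss exists on any neighbourhood of a strict local extremum (Corollary 6).
3. **Classification.** For $p\ge3$, an objective that has a modified loss and is not locally constant exists exactly when $(p,n)$ is $(3,7)$, $(4,8)$, $(4,4)$ or $(8,8)$ (Theorem 7).

**Scope.** Objectives are $C^\infty$, and gradients are taken in the Frobenius metric, as in Anonymous (2026). We assume no genericity, analyticity or nondegeneracy.

## 2 RELATED WORK

**Retractions and Modified Losses.** Absil et al. (2008) and Absil & Malick (2012) develop retractions and their order. The closest work to ours is Anonymous (2026), to which the question and the defect formula (2) are due. For $p=2$, our identity (3) is a special case of its equation (12).

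**Vector Cross Products.** Brown & Gray (1967) classified multilinear vector cross products. The exceptional ones, on $\mathbb R^7$ and $\mathbb R^8$, define the associative and Cayley forms of Harvey & Lawson (1982). We use these products to construct examples. Our nonexistence proof concerns arbitrary smooth functions and does not use their classification.

**Characteristics and Maslov Classes.** Lemma 8 applies the classical method of characteristics. The principle behind Lemma 10, that higher Maslov classes obstruct transversality of Lagrangian subspaces, is also classical (Fuks, 1968; Morvan & Niglio, 1986). The resulting count is the one known in physics as cubic anomaly cancellation. What we add is the reduction of the modified-loss problem to this obstruction.

## 3 PRELIMINARIES

Let $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ with $2\le p\le n$, and let $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The tangent projection is $P_X(Z)=Z-X\operatorname{sym}(X^\top Z)$, and normal vectors have the form $X\Gamma$ with $\Gamma$ symmetric. The manifold is connected for $p<n$, while $\mathrm{St}(n,n)=O(n)$ has two components. We call an objective *trivial* if it is constant on each component.

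For an objective $f$, write

$$g=\operatorname{grad}f,\qquad A=X^\top g,\qquad S=g^\top g .$$

The matrix $A$ is skew-symmetric, and $(g-XA)^\top(g-XA)=S+A^2$. Let $\mathrm D_Y$ denote the directional derivative of a matrix-valued function. For tangent $Y,Z$, the expression $\langle \mathrm D_Yg,Z\rangle$ is the Riemannian Hessian, so it is symmetric in $Y$ and $Z$.

With $\mathrm{up}$ denoting the strictly upper triangular part, the *defect field* and its dual 1-form are

$$\tau=X\big(\mathrm{up}(S)^\top-\mathrm{up}(S)\big),\qquad \omega=\langle\tau,\cdot\rangle .\tag{2}$$

**Definition 1 (Modified Loss).** The objective $f$ *has a modified loss* on an open set $\mathcal U$ if, for some smooth $f_1:\mathcal U\to\mathbb R$, the time-$\eta$ flow $\Psi_\eta$ of $-\operatorname{grad}(f+\eta f_1)$ satisfies $\Psi_\eta(X)-\Phi_\eta(X)=o(\eta^2)$ for each $X\in\mathcal U$. When $\mathcal U$ is not mentioned, it is the whole manifold.

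**Lemma 1.** *A function $f_1$ satisfies Definition 1 if and only if $\omega=d\big(\frac12\|g\|^2-2f_1\big)$ on $\mathcal U$. Hence $f$ has a modified loss on $\mathcal U$ if and only if $\omega$ is exact there.*

All proofs are in Appendix A.

## 4 RIGIDITY OF THE TANGENTIAL DEFECT

### 4.1 A Conservative Defect Must Vanish

**Theorem 2 (Rigidity).** *For $2\le p\le n$ and any smooth $f$ on $\mathrm{St}(p,n)$, the following are equivalent:*

*(a) $f$ has a modified loss;*

*(b) $\omega$ is closed;*

*(c) $\omega\equiv0$, that is, the columns of $\operatorname{grad}f$ are pairwise orthogonal everywhere.*

*In that case $f+\frac\eta4\|\operatorname{grad}f\|^2$ is a modified loss.*

For $p<n$ the reason is local. The defect only rotates the frame within its span, and the curvature of the frame bundle over the Grassmannian detects such fields.

**Lemma 3.** *Let $p<n$, let $B$ be a smooth map from an open subset of $\mathrm{St}(p,n)$ to the skew-symmetric $p\times p$ matrices, and let $\beta=\langle XB,\cdot\rangle$. For every unit vector $u$ with $X^\top u=0$, we have $d\beta(ue_i^\top,ue_j^\top)=2B_{ij}$. In particular,*

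$$d\omega(ue_i^\top,ue_j^\top)=-2S_{ij}\qquad(i<j).\tag{3}$$

### 4.2 The Square Case

For $p=n$ there is no such vector $u$. We use instead the ordering built into Gram–Schmidt, which prevents the gradient from aligning with the defect.

**Lemma 4 (No Alignment).** *If $g=\lambda\tau$ at a point, for some $\lambda\in\mathbb R$, then $g=0$ there.*

If $\tau$ had a potential, minimizing $f$ on a regular level set of that potential would produce exactly this alignment.

**Lemma 5.** *Suppose that $\omega$ is exact on an open set $\mathcal U$ and that $\{X\in\mathcal U:f(X)\le c\}$ is compact. Then $\omega=0$ on $\{X\in\mathcal U:f(X)<c\}$.*

### 4.3 Failure Near Strict Extrema

**Corollary 6.** *Let $2\le p\le n$ and $n\ge3$, and let $X^*$ be a strict local minimizer or maximizer of $f$. Then $\omega$ is not closed on any neighbourhood of $X^*$, so $f$ has no modified loss on any such neighbourhood. In particular, no Morse function has a modified loss.*

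Morse functions are open and dense among smooth functions. Failure is therefore generic in all these dimensions, including the exceptional ones below.

## 5 CLASSIFICATION OF THE EXCEPTIONAL MANIFOLDS

### 5.1 Main Result

**Theorem 7 (Classification).** *Let $3\le p\le n$. A nontrivial smooth objective on $\mathrm{St}(p,n)$ with a modified loss exists if and only if*

$$(p,n)\in\{(3,7),\ (4,8),\ (4,4),\ (8,8)\}.$$

*For every other pair, $d\omega\not\equiv0$ for every nontrivial smooth objective.*

For example, on $\mathrm{St}(3,6)$, where one witness was known, every nonconstant objective is a witness. On $\mathrm{St}(3,7)$, the objective $f(X)=\langle x_1,x_2\times x_3\rangle$, formed from the columns of $X$ with the octonionic cross product, has a modified loss.

The hypothesis $p\ge3$ is necessary. Let $p=2$ and let $f$ depend only on the first column. Then the second column of $g-XA$ vanishes and $A^2$ is scalar. Thus $S$ is diagonal, and $f$ has a modified loss for every $n$.

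### 5.2 From Orthogonal Columns to Equal Lengths

The condition that $S$ be diagonal is an overdetermined first-order system for $f$. Along its characteristics, the second derivatives of $f$ drop out.

**Lemma 8 (Transport Equations).** *Let $C$ be a constant symmetric matrix with $\operatorname{tr}(CS)\equiv0$. Put $N=\frac12[A,C]$ and $Z_C=P_X(gC)=gC-XN$. Along integral curves of $Z_C$, the value of $f$ is constant and*

$$\dot g=gN-X\big(\operatorname{sym}(CS)+[A,N]\big),\tag{4}$$

$$2\dot A=[C,S],\qquad 2\dot S=ACK-KCA+[L,C],\tag{5}$$

*where $K=2S+3A^2$ and $L=AS+SA+A^3$.*

By compactness these curves exist for all time, and $A$ stays bounded along them. This leaves little freedom.

**Proposition 9.** *Let $p\ge3$ and suppose $S$ is diagonal everywhere. Then $S=sI$ for a smooth function $s\ge0$. Moreover, $A\equiv0$ if $p<n$, and $A^2=-sI$ if $p=n$.*

### 5.3 A Topological Obstruction

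Once $S=sI$, the characteristics produce an action of a special unitary group. That the gradient is a smooth function of $X$ then becomes a transversality condition.

A real subspace of a Hermitian space $E$ is *Lagrangian* if its real dimension is $\dim_{\mathbb C}E$ and the Hermitian product is real on it.

**Lemma 10.** *Let $\rho$ be a unitary representation of $SU(3)$ on a finite-dimensional Hermitian space $E$. Suppose $\rho$ is a direct sum of $r_+$ copies of $\mathbb C^3$, $r_-$ copies of its conjugate, and trivial summands. If there are Lagrangian subspaces $\Lambda,\Lambda_0$ with $\rho(v)\Lambda\cap\Lambda_0=\{0\}$ for all $v\in SU(3)$, then $r_+=r_-$.*

For $p<n$ we will find $(r_+,r_-)=(n-p-3,1)$ and $n\ge2p$. For $p=n$ we will find that $n=2k$ is even, with $(r_+,r_-)=(k-3,1)$ when $k\ge3$. These relations leave the four pairs of Theorem 7.

## 6 DISCUSSION AND SCOPE

**Networks with Other Parameters.** Let $f(X,\theta)$ be a smooth loss on $\mathrm{St}(p,n)\times\mathbb R^d$, with QR steps in $X$ and simultaneous Euclidean gradient steps in $\theta$. The proof of Lemma 1 applies with defect $(\tau,0)$, and an exact form remains exact on each slice of fixed $\theta$. For $p\ge3$ outside the four exceptions, a joint modified loss therefore exists only if $f$ is locally independent of $X$. This covers the layer shapes $\mathrm{St}(64,256)$ and $O(64)$ used by Anonymous (2026).

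**What Is Not Claimed.** For $p=2$ and for the four exceptional pairs, Theorem 2 characterizes the objectives with a modified loss by a first-order equation, but we do not list all its solutions. We also keep the metric fixed. Whether a vector field is a gradient in some other metric is a different question, studied by Brooks & Maas (2022).

## REPRODUCIBILITY STATEMENT

No result relies on numerical or symbolic computation. Appendix A uses textbook differential geometry and standard facts about quaternions and octonions, which are stated where they are needed.

## A PROOFS

### A.1 Rigidity

**Proof of Lemma 1.** We first rederive the defect formula of Anonymous (2026). The Gram matrix of $X-\eta g$ is $I+\eta^2S$. Its upper triangular Cholesky factor is $I+\frac{\eta^2}2(\operatorname{diag}S+2\,\mathrm{up}(S))+O(\eta^4)$. Hence

$$\Phi_\eta(X)=X-\eta g-\tfrac{\eta^2}2X\big(\operatorname{diag}S+2\,\mathrm{up}(S)\big)+O(\eta^3),$$

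and the tangential part of the $\eta^2$ coefficient is $\tau/2$. Taylor expansion of the flow gives

$$\Psi_\eta(X)=X-\eta g+\eta^2\big(\tfrac12\mathrm D_gg-\operatorname{grad}f_1\big)+O(\eta^3).$$

Both curves lie on the manifold and have the same initial velocity, so their $\eta^2$ coefficients have the same normal part. Since $P_X(\mathrm D_gg)=\frac12\operatorname{grad}\|g\|^2$, the tangential parts agree exactly when $\tau=\operatorname{grad}(\frac12\|g\|^2-2f_1)$. □

**Proof of Lemma 3.** The matrices $Y=ue_i^\top$ and $Z=ue_j^\top$ satisfy $X^\top Y=X^\top Z=0$. They are therefore tangent, and the terms containing derivatives of $B$ vanish in

$$d\beta(Y,Z)=\langle \mathrm D_Y(XB),Z\rangle-\langle \mathrm D_Z(XB),Y\rangle .$$

What remains is $\langle YB,Z\rangle-\langle ZB,Y\rangle=B_{ij}-B_{ji}=2B_{ij}$. □

**Proof of Lemma 4.** By (2), $g=XA$ with $A_{ij}=-\lambda S_{ij}$ for $i<j$. In particular $S=-A^2$. Suppose $A\ne0$, and let row $i$ be its first nonzero row. By skew-symmetry, $A_{ij}=0$ for $j\le i$. Therefore

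$$0<\sum_jA_{ij}^2=-\lambda\sum_jA_{ij}S_{ji}=\lambda(A^3)_{ii}=0,$$

because $A^3$ is skew-symmetric. This contradiction gives $A=0$, so $g=0$. □

**Proof of Lemma 5.** Write $\omega=dh$ on $\mathcal U$. Suppose $dh\neq0$ at a point where $f<c$. Then $h(\{X\in\mathcal U:f<c\})$ contains an interval. By Sard's theorem it contains a regular value $t$ of $h$.

The hypersurface $\Sigma=h^{-1}(t)$ is closed in $\mathcal U$, so $\Sigma\cap\{f\le c\}$ is compact and nonempty. Thus $f|_\Sigma$ attains its minimum. At a minimizer, $g=\lambda\operatorname{grad}h=\lambda\tau$ for some $\lambda$. Lemma 4 gives $g=0$, and hence $\tau=0$. This contradicts the regularity of $t$. □

**Proof of Theorem 2.** Lemma 1 gives (c)⇒(a), with $f_1=\frac14\|g\|^2$, and also (a)⇒(b). It remains to prove (b)⇒(c).

If $p<n$, this follows from (3). If $p=n=2$, then $S=-A^2$ is always scalar. If $p=n\ge3$, each component of $O(n)$ has finite fundamental group, so the closed form $\omega$ is exact. Lemma 5 with $\mathcal U=O(n)$ and $c>\max f$ then gives $\omega\equiv0$. □

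**Proof of Corollary 6.** Replacing $f$ by $-f$ leaves $\omega$ unchanged, so we may assume that $X^*$ is a minimizer. Suppose $\omega$ is closed near $X^*$. Choose a small coordinate ball $\mathcal U\ni X^*$ on which $\omega$ is exact, with $f>f(X^*)$ on $\overline{\mathcal U}\setminus\{X^*\}$. Lemma 5, with $f(X^*)<c<\min_{\partial\mathcal U}f$, shows that $S$ is diagonal near $X^*$.

Let $V$ be any tangent vector at $X^*$, and let $X_t$ minimize $f-t\langle V,\cdot\rangle$ on $\overline{\mathcal U}$. As $t\downarrow0$ we have $X_t\to X^*$. For small $t$ the point $X_t$ is therefore interior, and $g(X_t)=tP_{X_t}(V)$. So $P_{X_t}(V)$ has orthogonal columns, and in the limit $V$ does too.

Now let $x_1,x_2$ be the first two columns of $X^*$, and put $w=x_1+x_2$. Since $n\ge3$, there is a unit vector $u$ orthogonal to $x_1$ and $x_2$. The tangent vector $V=(uw^\top-wu^\top)X^*$ has its first two columns both equal to $u$, a contradiction.

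Finally, a global minimizer of a Morse function is a strict local minimizer. □

### A.2 Characteristics

**Proof of Lemma 8.** Write $Z=Z_C$. First, $df(Z)=\langle g,gC\rangle=\operatorname{tr}(CS)=0$.

Differentiating $\operatorname{sym}(X^\top g)=0$ along a tangent vector $Y$ gives

$$\operatorname{sym}(X^\top \mathrm D_Yg)=-\operatorname{sym}(Y^\top g).\tag{6}$$

Next differentiate $\operatorname{tr}(CS)=0$. Using $gC=Z+XN$, the symmetry of the Hessian, the symmetry of $N$ and (6), we get

$$0=\langle \mathrm D_Yg,Z\rangle+\langle \mathrm D_Yg,XN\rangle=\langle \mathrm D_Zg-gN,Y\rangle .$$

This holds for all tangent $Y$, so $\dot g=gN+X\Gamma$ with $\Gamma$ symmetric. Since $Z^\top g=CS-NA$, equation (6) with $Y=Z$ reads

$$\tfrac12[A,N]+\Gamma=-\operatorname{sym}(CS)-\tfrac12[A,N].$$

This proves (4). It follows that

$$\dot A=Z^\top g+X^\top\dot g=CS+[A,N]+\Gamma=\tfrac12[C,S].$$

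Also $\dot S=g^\top\dot g+\dot g^\top g=SN+NS-[A,\Gamma]$, that is,

$$2\dot S=S[A,C]+[A,C]S+[A,CS+SC]+[A,[A,[A,C]]].\tag{7}$$

The first three terms sum to $2ACS-2SCA+[AS+SA,C]$. The last equals $3ACA^2-3A^2CA+[A^3,C]$. This proves (5). □

**Proof of Proposition 9.** Write $S=\operatorname{diag}(s_1,\dots,s_p)$ and $T=A^2$, and let $E_{ij}$ denote the matrix units.

*Step 1: a pointwise identity.* Lemma 8 applies to $C=2(E_{bc}+E_{cb})$ whenever $b\ne c$. For distinct $a,b,c$, the $(a,c)$ entry of $\dot S$ must vanish. By (5), this says

$$A_{ab}K_{cc}+A_{ac}K_{bc}+A_{cb}K_{ac}+L_{ab}=0 .$$

So at every point, and for all distinct $a,b,c$,

$$A_{ab}(s_a+s_b+2s_c)+3\big(A_{ab}T_{cc}+A_{ac}T_{bc}+A_{cb}T_{ac}\big)+(A^3)_{ab}=0.\tag{8}$$

*Step 2: $S$ is scalar.* The equations are symmetric under relabelling of indices, so it suffices to show $s_1=s_2$. Follow the integral curve of $Z_C$ through an arbitrary point, with $C=2(E_{12}+E_{21})$, and put $x=A_{12}$. By (5),

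$$\dot x=s_2-s_1,$$

and all entries of $A$ other than $A_{12}$ and $A_{21}$ are constant. By compactness, $x(t)$ is defined and bounded on all of $\mathbb R$. We show that $\dot x\equiv0$.

For $k\ge3$ put $u_k=A_{1k}$ and $v_k=A_{2k}$. These are constants along the curve, and

$$T_{11}=-x^2-|u|^2,\qquad T_{22}=-x^2-|v|^2,$$

$$T_{1k}=xv_k+\sum_{l\ge3}u_lA_{lk},\qquad T_{2k}=-xu_k+\sum_{l\ge3}v_lA_{lk}.$$

*Case 1: $A_{kl}\neq0$ for some $k,l\ge3$.* Subtract (8) for $(a,b,c)=(k,l,2)$ from (8) for $(k,l,1)$. The difference $T_{11}-T_{22}$ is constant. For both $c=1$ and $c=2$,

$$A_{kc}T_{lc}+A_{cl}T_{kc}=x(u_lv_k-u_kv_l)+\text{constant}.$$

Hence $2A_{kl}(s_1-s_2)$ is constant. So $\dot x$ is constant, and boundedness gives $\dot x=0$.

*Case 2: $A_{kl}=0$ for all $k,l\ge3$.* Now

$$T_{13}=xv_3,\quad T_{23}=-xu_3,\quad T_{33}=-u_3^2-v_3^2,\quad (A^3)_{12}=-x(x^2+|u|^2+|v|^2).$$

With $y=s_1+s_2+2s_3$, equation (8) for $(1,2,3)$ becomes

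$$x\,(y-x^2-c_1)=0,\qquad c_1=6(u_3^2+v_3^2)+|u|^2+|v|^2.\tag{9}$$

The diagonal entries of (5) give

$$\dot s_1=2(xK_{11}+L_{12}),\qquad \dot s_2=-2(xK_{22}+L_{12}),\qquad \dot s_3=6x(u_3^2-v_3^2).$$

Since $K_{11}-K_{22}=-2\dot x+3(|v|^2-|u|^2)$, we obtain $\dot y=-4x\dot x+c_2x$ for a constant $c_2$. Wherever $x\ne0$, equation (9) gives $\dot y=2x\dot x$, and therefore $\dot x=c_2/6$.

If $c_2=0$, then $x\dot x\equiv0$, so $x$ is constant. If $c_2\ne0$ and $x$ is nonzero at some time, then $|x|$ grows linearly forever in one time direction. This contradicts boundedness, so $x\equiv0$. In either situation $\dot x\equiv0$.

Thus $S=sI$. If $p=n$, then $g=XA$, so $A^2=-sI$ and the proof is complete.

*Step 3: $A=0$ when $p<n$.* Lemma 8 now applies to every traceless symmetric $C$, and (7) becomes

$$2\dot s\,I=4s[A,C]+[A,[A,[A,C]]].$$

The right side is traceless, so both sides vanish. The right side also vanishes for $C=I$. By linearity it vanishes for every complex symmetric $C$.

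Let $z,z'$ be eigenvectors of $A$ with eigenvalues $i\lambda,i\lambda'$. The nonzero symmetric matrix $C=zz'^\top+z'z^\top$ satisfies $[A,C]=i(\lambda+\lambda')C$. Hence

$$(\lambda+\lambda')\big(4s-(\lambda+\lambda')^2\big)=0 .$$

Consider a point where $A\neq0$. Taking $\lambda'=\lambda$ shows that every nonzero $\lambda$ satisfies $\lambda^2=s$. If zero were also an eigenvalue, taking $\lambda'=0$ would give $3\lambda^3=0$, which is false. So $A^2=-sI$. Then $(g-XA)^\top(g-XA)=S+A^2=0$, and $g=XA$.

On the open set $\{A\ne0\}$, the form $\langle XA,\cdot\rangle$ therefore equals $df$ and is closed. Lemma 3 forces $A=0$ on that set, so it is empty. □

### A.3 The Obstruction

**Proof of Lemma 10.** For a smooth map $\gamma:SU(3)\to U(d)$, let $\mu(\gamma)\in H^5(SU(3);\mathbb C)$ be the de Rham class of the closed form $\operatorname{tr}\big((\gamma^{-1}d\gamma)^5\big)$. We use three standard properties.

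1. The class $\mu$ is homotopy invariant, additive under direct sums, and zero on constant maps. Since $\gamma\gamma'\oplus I$ is homotopic to $\gamma\oplus\gamma'$, it satisfies $\mu(\gamma\gamma')=\mu(\gamma)+\mu(\gamma')$.
2. Reversing the order of five 1-forms is an even permutation, so $\mu(\gamma^\top)=\mu(\gamma)$. As $\bar\gamma=(\gamma^\top)^{-1}$, it follows that $\mu(\bar\gamma)=-\mu(\gamma)$.
3. The class $\mu_0$ of the inclusion $SU(3)\subset U(3)$ is nonzero.

To check the third property, note that a nonzero bi-invariant form on a compact connected Lie group is harmonic, hence not exact. On $\mathfrak u(3)$ our form takes the value

$$5\operatorname{tr}\Big(\xi_1\sum_\pi\operatorname{sgn}(\pi)\,\xi_{\pi(2)}\xi_{\pi(3)}\xi_{\pi(4)}\xi_{\pi(5)}\Big),$$

where $\pi$ runs over permutations of $\{2,3,4,5\}$. This vanishes when $\xi_1$ is scalar, because a cyclic shift of four factors is odd. The alternating form thus depends only on the traceless parts of its arguments. On $iE_{11}$, $iE_{22}$ and the three matrices $i(E_{jk}+E_{kj})$ with $j<k$, exactly two terms survive. They are reversals of each other and have the same sign, so the value is $\pm10i\ne0$.

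Now choose a unitary basis of $E\cong\mathbb C^d$ in which $\Lambda_0=i\mathbb R^d$. A real orthonormal basis of $\Lambda$ is a unitary basis of $E$, so $\Lambda=R\,\mathbb R^d$ for some unitary $R$. Put $\gamma(v)=\rho(v)R$. The hypothesis says that

$$2\operatorname{Re}\gamma=\bar\gamma\,(\gamma^\top\gamma+I)$$

is invertible everywhere. So the unitary matrix $\gamma^\top\gamma$ never has eigenvalue $-1$, and the principal logarithm gives a homotopy from it to the constant $I$. Therefore

$$0=\mu(\gamma^\top\gamma)=2\mu(\rho)=2(r_+-r_-)\mu_0,$$

and $r_+=r_-$. □

### A.4 Proof of Theorem 7

The last sentence of the theorem follows from the first and Theorem 2.

For necessity, let $f$ be nontrivial and have a modified loss. By Theorem 2 and Proposition 9, $S=sI$, and the open set $\mathcal O=\{s>0\}$ is nonempty. Lemma 8 applies to all traceless symmetric $C$. We will also use the following decomposition under $SU(3)\subset SU(q)$, for $q\ge3$:

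$$\textstyle\bigwedge^2\mathbb C^q\cong\overline{\mathbb C^3}\oplus(\mathbb C^3)^{\oplus(q-3)}\oplus(\text{trivial summands}).\tag{10}$$

It follows from $\mathbb C^q=\mathbb C^3\oplus\mathbb C^{q-3}$ and $\bigwedge^2\mathbb C^3\cong\overline{\mathbb C^3}$.

**Necessity for $p<n$.** Here $A=0$. On $\mathcal O$ put $W=g/\sqrt s$ and $F=X+iW$. Since $X^\top W=0$ and $W^\top W=I$, we have $m:=n-2p\ge0$.

Let $\mathcal L=\{F(X):X\in\mathcal O\}\subset\mathbb C^{n\times p}$. This submanifold is a smooth graph over its real part. Consequently,

$$\text{no nonzero tangent vector of }\mathcal L\text{ is purely imaginary.}\tag{11}$$

*Step 1: $\mathcal L$ is invariant under right multiplication by $SU(p)$.* Since $A=0$, we have $df(XB)=0$ for every skew-symmetric $B$. Hence $f(XO)=f(X)$ and $F(XO)=F(X)O$ for all $O\in SO(p)$.

For traceless symmetric $C$, Lemma 8 gives $\dot X=gC$, $\dot g=-sXC$ and $\dot s=0$. Thus $\dot F=-i\sqrt s\,FC$, and $Fe^{itC}\in\mathcal L$ for all real $t$. The group $SO(p)$ and the matrices $e^{itC}$ generate $SU(p)$, because their infinitesimal generators span $\mathfrak{su}(p)$.

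*Step 2: a Lagrangian subspace.* Fix $X\in\mathcal O$, and choose $Q\in\mathbb R^{n\times m}$ so that $[X,W,Q]$ is orthogonal. Let $E$ consist of the pairs $(\alpha,\beta)$ with $\alpha\in\mathbb C^{p\times p}$ skew-symmetric and $\beta\in\mathbb C^{m\times p}$. Give it the Hermitian product $\frac12\operatorname{tr}(\alpha_1^*\alpha_2)+\operatorname{tr}(\beta_1^*\beta_2)$ and the unitary representation

$$\rho(v)(\alpha,\beta)=(v\alpha v^\top,\ \beta v^\top),\qquad v\in SU(p).$$

For a real pair $(b,c)\in E$, the matrix $Y=Wb+Qc$ is tangent at $X$, and $\langle Y,g\rangle=\sqrt s\operatorname{tr}b=0$. Put $b'=W^\top \mathrm D_YW$ and $c'=Q^\top \mathrm D_YW$. Differentiating $W^\top W=I$ and $X^\top W=0$ shows that $b'$ is skew-symmetric and $X^\top \mathrm D_YW=b$. Since $\mathrm D_YF=Y+i\mathrm D_YW$, we obtain

$$F^\top \mathrm D_YF=2ib-b',\qquad F^*\mathrm D_YF=b',\qquad Q^\top \mathrm D_YF=c+ic'.\tag{12}$$

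Define

$$\xi(Y)=\big(-iF^\top \mathrm D_YF,\ Q^\top \mathrm D_YF\big)=(2b+ib',\ c+ic'),$$

and let $\Lambda$ be the real subspace of all these $\xi(Y)$. Looking at real parts shows that $\dim_{\mathbb R}\Lambda=\dim_{\mathbb C}E$. The imaginary part of the Hermitian product of $\xi(Y_1)$ and $\xi(Y_2)$ is

$$\langle Y_1,\mathrm D_{Y_2}W\rangle-\langle Y_2,\mathrm D_{Y_1}W\rangle=s^{-1/2}\big(\langle Y_1,\mathrm D_{Y_2}g\rangle-\langle Y_2,\mathrm D_{Y_1}g\rangle\big)=0.$$

The derivatives of $s$ drop out because $Y_1,Y_2\perp g$. Hence $\Lambda$ is Lagrangian.

*Step 3: transversality.* Let $\Lambda_0$ be the Lagrangian subspace of purely imaginary pairs. Suppose $\rho(v)\xi(Y)=(-i\alpha,i\beta)$ with $\alpha,\beta$ real. Put

$$u=v^\top,\qquad \tilde F=Fu=\tilde X+i\tilde W,\qquad \delta=(\mathrm D_YF)u .$$

By Step 1, $\delta$ is tangent to $\mathcal L$ at $\tilde F$. By the definition of $\xi$ and (12),

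$$\tilde F^\top\delta=\alpha,\qquad Q^\top\delta=i\beta,\qquad \kappa:=\tilde F^*\delta=u^*b'u\in\mathfrak{su}(p).$$

Because $\tilde F\tilde F^*=FF^*$, we have $I=\frac12\tilde F\tilde F^*+\frac12\overline{\tilde F}\tilde F^\top+QQ^\top$. Therefore

$$\delta=\tfrac12\tilde F\kappa+\tfrac12\overline{\tilde F}\alpha+iQ\beta .$$

The matrix $\alpha$ is real and skew-symmetric, so $\kappa+\alpha\in\mathfrak{su}(p)$. By Step 1, $\frac12\tilde F(\kappa+\alpha)$ is also tangent to $\mathcal L$ at $\tilde F$. Subtracting it from $\delta$ leaves the tangent vector $i(Q\beta-\tilde W\alpha)$, which is zero by (11). The columns of $[\tilde W,Q]$ are orthonormal, so $\alpha=0$ and $\beta=0$. Thus $\rho(v)\Lambda\cap\Lambda_0=\{0\}$ for all $v$.

*Step 4: the count.* We have $E\cong\bigwedge^2\mathbb C^p\oplus(\mathbb C^p)^{\oplus m}$. By (10), its restriction to $SU(3)$ has $r_+=p-3+m=n-p-3$ and $r_-=1$. Lemma 10 gives $n=p+4$. Together with $n\ge2p$ and $p\ge3$, this leaves $(3,7)$ and $(4,8)$.

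**Necessity for $p=n$.** On $\mathcal O$, the matrix $J=A/\sqrt s$ is skew-symmetric and satisfies $J^2=-I$. So $n=2k$ with $k\ge2$. The case $k=2$ is on the list, so assume $k\ge3$.

Replacing $f$ by $X\mapsto f(X_0X)$ with $X_0\in\mathcal O$, we may assume $I\in\mathcal O$. Put $J_0=J(I)$, and use it to identify $\mathbb R^n$ with $\mathbb C^k$. There is an orthogonal decomposition

$$\mathfrak{so}(n)=\mathbb RJ_0\oplus\mathfrak{su}(k)\oplus\mathfrak m,$$

where $\mathfrak m$ consists of the skew-symmetric matrices that anticommute with $J_0$.

The elements of $\mathfrak m$ are the maps $z\mapsto\alpha\bar z$ with $\alpha\in\mathbb C^{k\times k}$ skew-symmetric. Left multiplication by $J_0$ sends $\alpha$ to $i\alpha$, and conjugation by $u\in SU(k)$ sends $\alpha$ to $u\alpha u^\top$. Thus $(\mathfrak m,J_0)\cong\bigwedge^2\mathbb C^k$. From here on, elements of $SU(k)$ are regarded as real $n\times n$ matrices.

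*Step 1: a conserved map.* Define $\Theta(X)=(J(X),\,XJ(X)X^\top)$ on $\mathcal O$. For traceless symmetric $C$, we have $Z_C=X\zeta$ with $\zeta=\frac12(AC+CA)$. The matrix $\zeta$ commutes with $A$, because $A^2$ is scalar. By (5), $\dot A=0$. So the flow of $Z_C$ is $X\mapsto Xe^{t\zeta}$, and it preserves $\mathcal O$, $\Theta$ and $f$.

Every $u\in SU(k)$ equals $e^\zeta$ for some $\zeta\in\mathfrak{su}(k)$. The matrix $C=A(I)^{-1}\zeta$ is symmetric and traceless, and it commutes with $A(I)$. The time-one flow of $Z_C$ is therefore a diffeomorphism that sends $I$ to $u$ and preserves $\Theta$ and $f$. It follows that $\Theta$ is constant on $SU(k)$, and that the subspace

$$\Lambda=d\Theta_u(\ker df_u)$$

does not depend on $u\in SU(k)$.

*Step 2: transversality.* At $u$, the gradient is $\sqrt s\,uJ_0$, so $\ker df_u=u(\mathfrak{su}(k)\oplus\mathfrak m)$. The differential $d\Theta_u$ vanishes on $u\,\mathfrak{su}(k)$. For $\xi\in\mathfrak m$ put $y=\mathrm D_{u\xi}J$. Differentiating $J^2=-I$ shows that $y\in\mathfrak m$, and

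$$d\Theta_u(u\xi)=\big(y,\ u(y-2J_0\xi)u^{-1}\big).\tag{13}$$

Hence $\Lambda\subset E:=\mathfrak m\oplus\mathfrak m$ has the same real dimension as $\mathfrak m$. Moreover, for every $u\in SU(k)$, it contains no nonzero pair of the form $(y,uyu^{-1})$. Indeed, (13) would force $\xi=0$, and then $y=0$.

Give $E$ the Hermitian structure determined by the Frobenius product and the complex structure $(y,y')\mapsto(-J_0y,J_0y')$. The representation $\rho(u)(y,y')=(y,uy'u^{-1})$ is unitary. With $\Lambda_0$ denoting the diagonal, we have just shown that $\rho(u)\Lambda\cap\Lambda_0=\{0\}$ for all $u$.

*Step 3: both subspaces are Lagrangian.* Up to sign, the imaginary part of the Hermitian product is $\langle J_0y_1',y_2'\rangle-\langle J_0y_1,y_2\rangle$. This vanishes on $\Lambda_0$.

For $\Lambda$, use (13) at $u=I$, and define $H:\mathfrak m\to\mathfrak m$ by $H\xi=y-J_0\xi$. Differentiating $g=\sqrt s\,XJ$ gives

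$$\mathrm D_\xi g=\sqrt s\,H\xi+(\mathrm D_\xi\sqrt s)J_0 .$$

Since $J_0\perp\mathfrak m$, the symmetry of the Hessian shows that $H$ is symmetric. By (13), $\Lambda=\{(H\xi+J_0\xi,\ H\xi-J_0\xi):\xi\in\mathfrak m\}$. We compute

$$\begin{aligned}\langle J_0(H\xi_1\pm J_0\xi_1),\,H\xi_2\pm J_0\xi_2\rangle={}&\langle J_0H\xi_1,H\xi_2\rangle-\langle\xi_1,J_0\xi_2\rangle\\&\pm\big(\langle H\xi_1,\xi_2\rangle-\langle\xi_1,H\xi_2\rangle\big).\end{aligned}$$

The last bracket is zero, so the two signs give the same value. Hence $\Lambda$ is Lagrangian.

*Step 4: the count.* The first summand of $E$ is trivial and the second is $\bigwedge^2\mathbb C^k$. By (10) and Lemma 10, $k-3=1$. So $n=8$.

**Existence for $(3,7)$ and $(4,8)$.** For these pairs there is a $(p-1)$-fold cross product on $\mathbb R^n$ (Brown & Gray, 1967). This is a multilinear map $\chi$ such that $\phi(y_1,\dots,y_p)=\langle y_1,\chi(y_2,\dots,y_p)\rangle$ is alternating and $\|\chi(y_2,\dots,y_p)\|^2$ is the Gram determinant of its arguments.

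Let $f(X)=\phi(x_1,\dots,x_p)$. This function is not identically zero and is odd in $x_1$, so it is nonconstant. The $i$-th column $G_i$ of its Euclidean gradient $G$ is, up to sign, $\chi$ applied to the other columns of $X$. Thus $\|G_i\|=1$, and alternation gives $X^\top G=fI$.

For $i\ne j$, fix in $\chi$ the $p-2$ columns other than $x_i$ and $x_j$. The resulting linear map is an isometry on their orthogonal complement. It sends $x_j$ to $\pm G_i$ and $x_i$ to $\pm G_j$, so $G_i\perp G_j$. Hence $G^\top G=I$, and

$$g=G-fX,\qquad S=(1-f^2)I .$$

Theorem 2 gives a modified loss.

**Existence for $(4,4)$ and $(8,8)$.** Identify $\mathbb R^n$ with the quaternions or the octonions. Let $\mathfrak p\subset\mathfrak{so}(n)$ be the space of left multiplications by imaginary elements. The norm is multiplicative, so $B^\top B$ is scalar for every $B\in\mathfrak p$.

The orthogonal complement of $\mathfrak p$ in $\mathfrak{so}(n)$ is the Lie algebra of a closed subgroup $\mathcal H$ (see Harvey, 1990). For $n=4$ this is the group of right multiplications by unit quaternions, and for $n=8$ it is $\mathrm{Spin}(7)$.

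Take any smooth function on the $(n-1)$-dimensional manifold $O(n)/\mathcal H$ that is not locally constant, and let $f$ be its pullback to $O(n)$. Then $f$ is nontrivial. Its right invariance under $\mathcal H$ gives $A\in\mathfrak p$ everywhere. So $S=A^\top A$ is scalar, and Theorem 2 gives a modified loss. □
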